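# The simultaneous rank expansion of Kronecker products and the communication cost of nested bilinear algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication lower bounds for a bilinear algorithm rest on its expansion function: the largest number of columns that have prescribed ranks in all three of its matrices at once. For nested algorithms, Ju, Zhang and Solomonik bounded this function by treating each Kronecker product separately, which can give the wrong exponent. We bound the ranks simultaneously and prove that the resulting exponent is exact. For $p$ arbitrary factors with at most $n$ columns each, none of them zero, we give an entropy formula in the factors that bounds the expansion function from above. The formula is attained up to factors polynomial in $pn$ in the ranks and in the number of columns. For a single Kronecker product, we determine the rank expansion to within the largest rank of a factor, for every $p$. Finally, we determine the sequential communication cost of the powers of any fixed bilinear algorithm with full row rank and no zero columns, up to a polylogarithmic factor. This last result excludes recomputation of products and takes the fast memory size to be a fixed power of the problem size.

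**Keywords:** communication lower bounds, bilinear algorithm, Kronecker product, rank expansion, entropy, generalized Hamming weights

## 1 Introduction

Data movement often costs more than arithmetic, so it is useful to know how much of it a computation requires. The method of Hong and Kung [10] cuts an execution into segments and bounds the work that one segment can do. For loop nests, this bound comes from inequalities of Loomis–Whitney and Hölder–Brascamp–Lieb type [3]. These apply when operands are array entries, whereas fast algorithms multiply linear combinations of entries.

Solomonik, Demmel and Hoefler [18] handle linear combinations through rank. A bilinear algorithm $(A,B,C)$ computes $C[(A^Tx)\odot(B^Ty)]$, with one product for each column index. The products in one segment index columns that have small rank in each of $A$, $B$ and $C$. The largest size of such a set is the *expansion function*, and it controls every arrangement of the additions.

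Nesting algorithms replaces the three matrices by Kronecker products. Ju, Zhang and Solomonik [11] studied the *rank expansion* of a matrix, the least rank of $k$ of its columns. Their main theorem turns concave lower bounds $\sigma_A,\sigma_B$ for two factors into a lower bound of the form $\min_{k_Ak_B\ge k}\sigma_A(k_A)\sigma_B(k_B)$ for $A\otimes B$. They extend it to many factors under a further concavity assumption. Their conclusion identifies two losses. The three matrices are treated separately, and every segment is allowed to be as large as the best one.

The single-matrix problem has also been studied in coding theory, since the rank expansion of a generator matrix carries the same information as the generalized Hamming weights of its code. Wei and Yang [19] conjectured a formula for product codes whose factors satisfy the *chain condition*, meaning that the extremal column sets can be chosen nested. Schaathun [16] proved it and showed that one inequality holds for all codes. Schaathun and Willems [17] and Martínez-Pérez and Willems [14] treated more factors. Randriambololona [15] deduced that semistability of codes is preserved by tensor products. All of these results concern one matrix. Example 16 shows that even exact knowledge of the three rank expansions can give the wrong exponent for the expansion function.

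We remove both losses. Our main result, Theorem 5, bounds the simultaneous ranks of any number of Kronecker products and comes with a matching construction. It needs no concavity assumption or chain condition, and the factors may differ. Theorem 7 determines how many low-rank sets are needed to cover all columns of a Kronecker power, which yields its communication exponent (Theorem 14). Theorem 8 shows that, for factors of bounded rank, only a constant factor remains to be gained in the single-matrix problem. Table 1 gives a comparison.

| Quantity | Previous | This paper |
|---|---|---|
| Expansion function of a product | Separate bounds [11, 16, 17]; volumetric bounds for loop nests [3] | Determined up to $\mathrm{poly}(pn)$ factors in rank and size |
| Rank expansion of one product | Lower bounds [11, 16, 17]; exact under the chain condition [14, 16] | Determined within a factor $d$, without that condition |
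| Sequential communication of a $p$th power | Lower bounds [11] | Determined up to $\mathrm{poly}(p)$, under the assumptions of Theorem 14 |

*Table 1. There are $p$ factors, each with at most $n$ columns, no zero column, and rank at most $d$.*

The proofs use an entropy that plays the same role for rank as Shannon entropy does for cardinality. It is an instance of the entropy of a convex corner, due to Csiszár, Körner, Lovász, Marton and Simonyi [6], which generalizes Körner's graph entropy [12]. Section 4 proves a chain rule for it under Kronecker products. Section 5 constructs nearly extremal column sets, and Section 6 gives applications.

Auxiliary random variables and covering by types are standard tools of information theory [5]. The entropic view of Brascamp–Lieb inequalities is developed in [2], and entropy was recently used for the communication cost of sparse matrix multiplication [7]. Entropies and canonical filtrations also describe other asymptotic parameters of tensors [1, 4].

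## 2 Notation, Definitions, and Preliminaries

### 2.1 Notational Conventions

Matrices are over an arbitrary field and **have no zero column**. If the columns of $A$ are indexed by $E$ and $S\subseteq E$, then $\operatorname{rk}_A(S)$ is the rank of the columns in $S$. The rank expansion is $\tilde\sigma_A(k)=\min_{|S|=k}\operatorname{rk}_A(S)$.

Logarithms are natural unless a base is shown. Inequalities, logarithms and exponentials of vectors are entrywise, and $\odot$ is the entrywise product. Random variables take finitely many values. We write $H$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information, and $X_{<i}$ for $(X_1,\dots,X_{i-1})$.

### 2.2 Systems of Matrices

**Definition 1.** An *$m$-system* is a tuple $\mathcal A=(A^{(1)},\dots,A^{(m)})$ of matrices with a common column index set $E$. Let $\operatorname{rk}_{\mathcal A}(S)$ be the vector of the $m$ ranks of $S$. For $r\in[1,\infty)^m$, the *expansion function* is
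$$\mathcal E^*_{\mathcal A}(r)=\max\{|S| : \operatorname{rk}_{\mathcal A}(S)\le r\}.$$
The *partition number* $\chi_{\mathcal A}(r)$ is the least number of parts in a partition of $E$ into sets of rank vector at most $r$.

Kronecker products of systems are taken matrix by matrix. Bilinear algorithms are 3-systems, and nested algorithms are their products. For $m=1$, the function $\mathcal E^*$ is the pseudoinverse of the rank expansion.

### 2.3 Communication Cost

We use the sequential model of [11, 18]. An execution forms linear combinations of entries of $x$, linear combinations of entries of $y$, the prescribed products, and linear combinations of products. Each product is computed once. The output must equal $C\pi$ when the vector $\pi$ of products is regarded as a vector of indeterminates.

Arithmetic takes place in a fast memory of $M$ words. Inputs start in slow memory, and outputs end there. Let $Q$ be the least number of words transferred by any execution. Arithmetic operations are not counted. The following is the segment argument of [10, 18], stated for partitions.

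**Proposition 2.** *A bilinear algorithm $\mathcal A$ with $R$ products satisfies*
$$Q/M+1\ \ge\ \chi_{\mathcal A}(2M,2M,2M)\ \ge\ R/\mathcal E^*_{\mathcal A}(2M,2M,2M).$$

*Proof.* Cut an optimal execution into at most $Q/M+1$ segments with at most $M$ transfers each. Let $S$ index the products computed in one segment. Their operands are linear combinations of the at most $2M$ values that are resident at its start or loaded during it. Hence $\operatorname{rk}_A(S),\operatorname{rk}_B(S)\le 2M$.

Now set all products outside $S$ to zero. Every output becomes a linear combination of the at most $2M$ values that are stored during the segment or resident at its end. Hence $\operatorname{rk}_C(S)\le2M$. This proves the first inequality, and the second follows by counting. ∎

### 2.4 Rank Entropy

**Definition 3.** The *weighted rank* of $g:E\to\mathbb R_+$ is
$$\|g\|_A=\max\Big\{\sum_{x\in J}g(x): J\subseteq E\text{ indexes linearly independent columns}\Big\}.$$
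The *rank entropy* of a random index $X\in E$ is
$$h_A(X)=\min\Big\{\mathbb E\log\frac1{g(X)} : \|g\|_A\le1\Big\}.$$
We write $h_A(X\mid U)$ for the average over $u$ of the rank entropy of $X$ conditioned on $U=u$. For a system, $h_{\mathcal A}$ is the vector of the $m$ rank entropies.

The feasible functions $g$ form a compact convex subset of $[0,1]^E$, so the minimum exists and is nonnegative. The choice $g=\mathbf 1_S/\operatorname{rk}_A(S)$ gives
$$h_A(X)\le\log\operatorname{rk}_A(S)\qquad\text{if $X$ takes values in $S$.}\tag{1}$$

**Definition 4.** For $\rho\in\mathbb R_+^m$, put
$$\Phi_{\mathcal A}(\rho)=\sup\{H(X\mid U): h_{\mathcal A}(X\mid U)\le\rho\},$$
$$\Psi_{\mathcal A}(\rho)=\sup_\mu\ \inf\{I(X;U): X\sim\mu,\ h_{\mathcal A}(X\mid U)\le\rho\}.$$
Here $(U,X)$ ranges over random pairs with $X\in E$, and $\mu$ over distributions on $E$.

The choice $U=X$ is always feasible, so both functions take values in $[0,\log|E|]$. Mixing two pairs by an independent coin, which is recorded in $U$, shows that $\Phi$ is concave and $\Psi$ is convex. Both are therefore locally Lipschitz on $(0,\infty)^m$. By Carathéodory's theorem, $U$ needs at most $m+2$ values in $\Phi$ and at most $|E|+m+1$ values in $\Psi$. Thus both are finite-dimensional optimization problems.

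## 3 Summary of General Results

Throughout, set
$$\Lambda=(2pn)^{16(m+1)^{3/2}}.$$
We have not optimized this exponent. For fixed $m$ and $n$, the factor $\Lambda$ is polynomial in $p$, while the product can have $n^p$ columns.

**Theorem 5.** *Let $\mathcal A=\mathcal A_1\otimes\dots\otimes\mathcal A_p$, where each $\mathcal A_i$ is an $m$-system with at most $n$ columns. For $r\in[1,\infty)^m$, define*
$$\mathcal E(r)=\exp\ \sup\Big\{\sum_{i=1}^p\Phi_{\mathcal A_i}(\rho_i):\ \rho_i\in\mathbb R_+^m,\ \sum_{i=1}^p\rho_i\le\log r\Big\}.$$
*Then*
$$\mathcal E^*_{\mathcal A}(r)\ \le\ \mathcal E(r)\ \le\ \Lambda\,\mathcal E^*_{\mathcal A}(\Lambda r).$$

The first inequality, which is the one used in communication lower bounds, has no error factor. If all factors equal $\mathcal B$, concavity gives $\mathcal E(e^{p\rho})=e^{p\Phi_{\mathcal B}(\rho)}$. For fixed $\mathcal B$ and $\rho\in(0,\infty)^m$, the Lipschitz property then gives
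$$p^{-O(1)}e^{p\Phi_{\mathcal B}(\rho)}\le\mathcal E^*_{\mathcal B^{\otimes p}}(e^{p\rho})\le e^{p\Phi_{\mathcal B}(\rho)}.$$

The factor $\Lambda$ is too large to be useful for two large factors. In that case, the reduction to rectangles in [11] has a simultaneous version with logarithmic loss.

**Proposition 6.** *For $m$-systems $\mathcal A,\mathcal B$ and $r\in[1,\infty)^m$, let $\mathcal R(r)=\max\{|J||K|:\operatorname{rk}_{\mathcal A}(J)\odot\operatorname{rk}_{\mathcal B}(K)\le r\}$. Then*
$$\mathcal R(r)\le\mathcal E^*_{\mathcal A\otimes\mathcal B}(r)\le\mathcal R(2r)\prod_{j=1}^m(1+\log_2r_j).$$

An execution must compute every product, including those that lie in no large set of low rank. The next theorem accounts for this.

**Theorem 7.** *For an $m$-system $\mathcal B$ with $n$ columns and $\rho\in\mathbb R_+^m$,*
$$\chi_{\mathcal B^{\otimes p}}(e^{p\rho})\ge e^{p\Psi_{\mathcal B}(\rho)},\qquad
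\chi_{\mathcal B^{\otimes p}}(\Lambda e^{p\rho})\le(p+1)^n(2+p\log n)\,\Lambda\, e^{p\Psi_{\mathcal B}(\rho)}.$$

For one matrix, the loss can be made independent of $p$. Let $A=A_1\otimes\dots\otimes A_p$. Let $f_i$ be the upper boundary of the convex hull of the points $(\operatorname{rk}_{A_i}(S),|S|)$. It is concave, strictly increasing and determined by $\tilde\sigma_{A_i}$. Put $\delta_{i,t}=f_i(t)-f_i(t-1)$ for $1\le t\le\operatorname{rank}A_i$. List all products $\prod_i\delta_{i,t_i}$, with multiplicity, as $\Delta_1\ge\Delta_2\ge\cdots$. Define
$$\sigma'(k)=\max_{0\le q\le1}\ k^q\prod_{i=1}^p\min_{l\ge1}\frac{\tilde\sigma_{A_i}(l)}{l^q},\qquad
\sigma''(k)=\min\{t:\Delta_1+\dots+\Delta_t\ge k\}.$$

**Theorem 8.** *Let $\sigma=\max\{\sigma',\sigma''\}$ and $d=\max_i\operatorname{rank}A_i$. For every $k$ from $1$ to the number of columns of $A$,*
$$\sigma(k)\le\tilde\sigma_A(k)\le d\,\sigma(k).$$

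The contribution of Theorem 8 is its upper bound. The lower bound $\sigma'$ is the power-law case of [11, Section 3] with optimized parameters, and $\sigma''$ comes from the argument behind Schaathun's inequality [15, 16]. For $m=1$ we do not claim a pointwise improvement of [16, 17].

## 4 Rank Analysis of Kronecker Products via Entropy

### 4.1 Weighted Rank

We recall the greedy algorithm [8]. Scan the columns in nonincreasing order of $g$, and keep each one that is independent of those already kept. Every column then lies in the span of kept columns of at least its weight. The kept set meets each level set $\{g>t\}$ in a basis of that set, and no independent set meets it in more elements. Therefore the kept set attains the weighted rank, and
$$\|g\|_A=\int_0^\infty\operatorname{rk}_A(\{g>t\})\,dt.\tag{2}$$

**Lemma 9.** *Let $A$ and $B$ have columns $a_x$ ($x\in E$) and $b_y$ ($y\in F$).*

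1. *For $g:E\times F\to\mathbb R_+$, the function $f(x)=\|g(x,\cdot)\|_B$ satisfies $\|f\|_A\le\|g\|_{A\otimes B}$.*
2. *For $f:E\to\mathbb R_+$ and $g:F\to\mathbb R_+$, we have $\|f\otimes g\|_{A\otimes B}\le\|f\|_A\|g\|_B$.*

*Proof.* For part 1, let $J$ attain $\|f\|_A$ and let $K_x$ attain $f(x)$. The vectors $a_x\otimes b_y$ with $x\in J$ and $y\in K_x$ are independent. Their total weight is $\|f\|_A$.

For part 2, let $J$ and $K$ be the greedy bases for $f$ and $g$. Each $a_x\otimes b_y$ lies in the span of the columns in $J\times K$ of weight at least $f(x)g(y)$. Thus the rank of a level set of $f\otimes g$ is at most the number of its elements in $J\times K$. Now apply (2). ∎

For $S\subseteq E\times F$, write $S_x=\{y:(x,y)\in S\}$. Part 1 with $g=\mathbf 1_S$, together with (2), gives
$$\operatorname{rk}_{A\otimes B}(S)\ge\sum_{b\ge1}\operatorname{rk}_A\big(\{x:\operatorname{rk}_B(S_x)\ge b\}\big).\tag{3}$$
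Unweighted estimates of this kind underlie [11, 16].

*Proof of Proposition 6.* Ranks multiply on rectangles, which gives the first inequality. For the second, let $S$ attain $\mathcal E^*_{\mathcal A\otimes\mathcal B}(r)$. Classify the indices $x$ with $S_x\ne\emptyset$ by the vector $\lfloor\log_2\operatorname{rk}_{\mathcal B}(S_x)\rfloor$. There are at most $N=\prod_j(1+\log_2r_j)$ classes.

Choose a class $J$ whose fibers contain at least $|S|/N$ points, and let $K$ be its largest fiber. Then $|J||K|\ge|S|/N$. Every fiber over $J$ has rank vector at least $\operatorname{rk}_{\mathcal B}(K)/2$. Applying (3) to each matrix gives $\operatorname{rk}_{\mathcal A}(J)\odot\operatorname{rk}_{\mathcal B}(K)\le2r$. ∎

### 4.2 The Chain Rule

Compressing a column set, as in [11], uses an ordering suited to one matrix. The chain rule below leaves the set unchanged, so it can be applied to all the matrices at once.

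**Lemma 10.** *For any jointly distributed $W,X_1,\dots,X_p$, where $X_i$ indexes a column of $A_i$,*
$$h_{A_1\otimes\dots\otimes A_p}(X_1,\dots,X_p\mid W)\ge\sum_{i=1}^ph_{A_i}(X_i\mid W,X_{<i}).$$

*Proof.* By conditioning and induction, it suffices to show that $h_{A\otimes B}(X,Y)\ge h_A(X)+h_B(Y\mid X)$. Let $g$ attain the left side, and put $f(x)=\|g(x,\cdot)\|_B$. Almost surely $g(X,Y)>0$, and hence $f(X)>0$.

By Lemma 9, $\|f\|_A\le1$. Also $g(x,\cdot)/f(x)$ has weighted rank $1$ whenever $f(x)>0$. Therefore
$$\mathbb E\log\frac1{g(X,Y)}=\mathbb E\log\frac1{f(X)}+\mathbb E\log\frac{f(X)}{g(X,Y)}\ge h_A(X)+h_B(Y\mid X).\qquad∎$$

The next lemma estimates the rank entropy in two common cases.

**Lemma 11.**

1. *If $0\le q\le1$, $c>0$, and $\operatorname{rk}_A(S)\ge c|S|^q$ for all nonempty $S$, then $h_A(X)\ge qH(X)+\log c$.*
2. *If column $x$ of $A$ is the standard basis vector $e_{\varphi(x)}$ for each $x$, then $h_A(X)=H(\varphi(X))$.*

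*Proof.* In part 1 we have $c\le1$, so the case $q=0$ is immediate. Let $q>0$ and $\|g\|_A\le1$. Minkowski's inequality and (2) give
$$c\Big(\sum_xg(x)^{1/q}\Big)^q\le c\int_0^\infty|\{g>t\}|^q\,dt\le1.$$
Thus $(cg)^{1/q}$ has total mass at most $1$. Gibbs' inequality gives $\mathbb E\log (cg(X))^{-1/q}\ge H(X)$, as required.

In part 2, $\|g\|_A=\sum_y\max_{\varphi(x)=y}g(x)$. We may therefore take $g$ constant on the fibers of $\varphi$, and Gibbs' inequality identifies the minimum. ∎

## 5 Tight Expansion Bounds via Typical Sets

### 5.1 Sums Close to Their Mean

To construct extremal sets, we need a sum of independent vectors to land within a constant distance of its mean. The bound must be uniform over the distributions, because the factors may differ. We steer the sum toward its mean and estimate the relative entropy of the steering. This is a discrete form of the drift method of Föllmer [9]; see also [13].

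**Lemma 12.** *Let $Z_1,\dots,Z_p\in\mathbb R^\nu$ be independent, with mean zero and $\|Z_i\|_2\le1$. Then*
$$\mathbb P\big(\|Z_1+\dots+Z_p\|_2\le8\nu\big)\ge(2p)^{-8\nu}.$$

*Proof.* Put $\Sigma_i=\mathbb EZ_iZ_i^T\preceq \mathrm{Id}$. For $0\le i\le p$, define
$$V_i=8\nu\,\mathrm{Id}+\sum_{k>i}\Sigma_k,\qquad\theta_i=-V_i^{-1}(Z_1+\dots+Z_i).$$
Let $\tau$ be the first $i$ with $\|\theta_i\|_2>1$, or $\infty$ if there is none. On $G=\{\tau=\infty\}$, the sum of the $Z_i$ has norm at most $8\nu$. It suffices to bound $\mathbb P(G)$.

*Step 1. Change of measure.* Define a law $\mathbb Q$ one variable at a time. If $\tau\ge i$, give $Z_i$ the density $1+\langle\theta_{i-1},z\rangle$ with respect to its original law. This function has mean $1$ and values in $[0,2]$. If $\tau<i$, use the original law.

On $\{\tau\ge i\}$, the conditional mean of $Z_i$ under $\mathbb Q$ is $\Sigma_i\theta_{i-1}$, and its conditional covariance is at most $2\Sigma_i$. Since $V_{i-1}=V_i+\Sigma_i$,
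$$\theta_i-\theta_{i-1}=V_i^{-1}(\Sigma_i\theta_{i-1}-Z_i).$$
Hence $\xi_i=\theta_{\min(i,\tau)}$ is a $\mathbb Q$-martingale starting at zero.

*Step 2. The event $G$ is likely under $\mathbb Q$.* The $i$th increment of $\xi$ has covariance at most
$$2V_i^{-1}\Sigma_iV_i^{-1}\preceq4(V_i^{-1}-V_{i-1}^{-1}).$$
This inequality is $y/2\le1-(1+y)^{-1}$ for $y\in[0,1]$, applied to the matrix $V_i^{-1/2}\Sigma_iV_i^{-1/2}$. Summing over the increments gives
$$\mathbb E_{\mathbb Q}\,\xi_i\xi_i^T\preceq4V_i^{-1}.\tag{4}$$
In particular, $\mathbb Q(G^c)\le\mathbb E_{\mathbb Q}\|\xi_p\|_2^2\le1/2$.

*Step 3. Relative entropy.* Since $(1+y)\log(1+y)\le y+y^2$, the conditional relative entropy of step $i$ is at most $\xi_{i-1}^T\Sigma_i\xi_{i-1}$. By (4),
$$D(\mathbb Q\|\mathbb P)\le4\sum_i\operatorname{tr}(\Sigma_iV_{i-1}^{-1})\le4\sum_i\log\frac{\det V_{i-1}}{\det V_i}\le4\nu\log\Big(1+\frac p{8\nu}\Big).$$
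The middle inequality applies $y\le-\log(1-y)$ to the eigenvalues of $V_{i-1}^{-1/2}\Sigma_iV_{i-1}^{-1/2}$.

The log-sum inequality gives $D(\mathbb Q\|\mathbb P)\ge\mathbb Q(G)\log(1/\mathbb P(G))-\log2$. Consequently,
$$\mathbb P(G)\ge\tfrac14\big(1+p/(8\nu)\big)^{-8\nu}\ge\tfrac14(9p/8)^{-8\nu}\ge(2p)^{-8\nu}.\qquad∎$$

### 5.2 Typical Sets of Low Rank

**Lemma 13.** *Let $\mathcal A$ be as in Theorem 5. Let $(U_i,X_i)$, $1\le i\le p$, be independent pairs, where $X_i$ indexes a column of $\mathcal A_i$. Write $U=(U_i)$, $X=(X_i)$, and*
$$\zeta=\sum_ih_{\mathcal A_i}(X_i\mid U_i),\qquad\eta=\sum_iH(X_i\mid U_i),\qquad\beta=(2p)^{-8(m+1)}.$$
*There are column sets $T_u$, one for each value $u$ of $U$, with the following properties.*

1. *$\operatorname{rk}_{\mathcal A}(T_u)\le\Lambda e^\zeta$.*
2. *$\mathbb P(X=x\mid U=u)\le\beta\Lambda e^{-\eta-1}$ for every $x\in T_u$.*
3. *$\mathbb P(X\in T_U)\ge\beta$.*
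4. *Suppose that the factors are equal and the pairs are identically distributed. Then $\mathbb P(x\in T_U\mid X=x)\ge\beta$ for every word $x$ whose empirical distribution is the law of $X_1$.*

*Proof.* Put $\varepsilon=1/(pn)$, $L=\log(pn+1)$ and $D=8(m+1)^{3/2}L$. Since $8(m+1)+3\le8(m+1)^{3/2}$ and $e^2\le(2pn)^3$,
$$e^{D+2}\le\beta\Lambda.\tag{5}$$

Let $g_{i,j,v}$ attain the rank entropy of $X_i$ given $U_i=v$ in the $j$th matrix of $\mathcal A_i$. Define $z_i(v,a)\in\mathbb R^{m+1}$ by
$$z_{i,0}(v,a)=\log\big(\mathbb P(X_i=a\mid U_i=v)+\varepsilon\big),\qquad z_{i,j}(v,a)=-\log\big(g_{i,j,v}(a)+\varepsilon\big)\quad(1\le j\le m).$$
Each coordinate lies in an interval of length $L$. In the situation of part 4, make the same choices for every $i$.

Let $\bar z=\sum_i\mathbb Ez_i(U_i,X_i)$. Then $\bar z_j\le\zeta_j$ for $j\ge1$. The inequality $t\log(1+\varepsilon/t)\le\varepsilon$ gives $\bar z_0\le-\eta+pn\varepsilon=1-\eta$. Set
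$$T_u=\Big\{x:\Big\|\sum_iz_i(u_i,x_i)-\bar z\Big\|_2\le D\Big\}.$$

For part 1, fix $j$ and let $g(x)=\prod_i(g_{i,j,u_i}(x_i)+\varepsilon)$. Each factor has weighted rank at most $1+n\varepsilon=1+1/p$. By Lemma 9, $g$ has weighted rank at most $e$. On $T_u$ we have $g\ge e^{-\zeta_j-D}$. An independent subset of $T_u$ therefore has at most $e^{\zeta_j+D+1}\le\Lambda e^{\zeta_j}$ elements.

For part 2, coordinate $0$ gives $\mathbb P(X=x\mid U=u)\le e^{1-\eta+D}$ on $T_u$. Now use (5).

For part 3, center the vectors $z_i(U_i,X_i)$, divide them by $L\sqrt{m+1}$, and apply Lemma 12 with $\nu=m+1$.

For part 4, condition on $X=x$. The vectors $z_i(U_i,x_i)$ remain independent. Each letter $a$ occurs exactly $p\,\mathbb P(X_1=a)$ times in $x$, so their conditional means sum to $\bar z$. Lemma 12 applies as before. ∎

### 5.3 Proof of the Main Expansion Bound (Theorem 5)

Let $S$ be nonempty with $\operatorname{rk}_{\mathcal A}(S)\le r$, and let $X$ be uniform on $S$. Put $\rho_i=h_{\mathcal A_i}(X_i\mid X_{<i})$. Lemma 10 and (1) give $\sum_i\rho_i\le\log r$. Hence
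$$\log|S|=\sum_iH(X_i\mid X_{<i})\le\sum_i\Phi_{\mathcal A_i}(\rho_i)\le\log\mathcal E(r).$$

Conversely, the definition of $\mathcal E$ provides independent pairs $(U_i,X_i)$ with $\zeta\le\log r$ and $\eta\ge\log\mathcal E(r)-1$. By part 3 of Lemma 13, some $u$ satisfies $\mathbb P(X\in T_u\mid U=u)\ge\beta$. Part 2 then gives $|T_u|\ge e^{\eta+1}/\Lambda\ge\mathcal E(r)/\Lambda$. Part 1 gives $\operatorname{rk}_{\mathcal A}(T_u)\le\Lambda r$. ∎

### 5.4 Proof of the Partition Bound (Theorem 7)

*Step 1. Lower bound.* Fix a partition into $\chi$ sets of rank vector at most $e^{p\rho}$, and fix a distribution $\mu$. Let $X_1,\dots,X_p$ be independent with law $\mu$. Let $W$ be the part containing $X$, and put $U_i=(W,X_{<i})$. Independence gives
$$\log\chi\ge I(X;W)=\sum_iI(X_i;U_i).$$
Lemma 10 and (1) give $\sum_ih_{\mathcal B}(X_i\mid U_i)\le p\rho$.

Let $J$ be uniform on $\{1,\dots,p\}$ and independent of $X$, and put $U'=(J,U_J)$. Then $X_J\sim\mu$, $h_{\mathcal B}(X_J\mid U')\le\rho$, and $I(X_J;U')\le p^{-1}\log\chi$. Since $\mu$ was arbitrary, $p\Psi_{\mathcal B}(\rho)\le\log\chi$.

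*Step 2. Upper bound.* Write $\Psi=\Psi_{\mathcal B}(\rho)$. Words of length $p$ have at most $(p+1)^n$ empirical distributions. Fix one of them, $\mu$. Choose a pair with
$$X_1\sim\mu,\qquad h_{\mathcal B}(X_1\mid U_1)\le\rho,\qquad I(X_1;U_1)\le\Psi+1/p,$$
and apply Lemma 13 to $p$ independent copies.

A word $x$ with empirical distribution $\mu$ has $\mathbb P(X=x)=e^{-pH(X_1)}$. If $x\in T_u$, Bayes' rule and part 2 give
$$\mathbb P(U=u\mid X=x)\le\mathbb P(U=u)\,\beta\Lambda e^{p\Psi}.$$
Summing over these $u$ and using part 4, we find that $\mathbb P(x\in T_U)\ge e^{-p\Psi}/\Lambda$.

Draw $\lceil\Lambda e^{p\Psi}(1+p\log n)\rceil$ independent copies of $T_U$. The expected number of uncovered words with empirical distribution $\mu$ is at most $n^pe^{-1-p\log n}<1$. Some draw therefore covers them all. Combine these covers over all $\mu$ and remove overlaps. Part 1 bounds the ranks by $\Lambda e^{p\rho}$. ∎

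### 5.5 Proof of the Single-Matrix Bound (Theorem 8)

*Step 1. $\sigma'\le\tilde\sigma_A$.* Fix $q$ and put $c_i=\min_l\tilde\sigma_{A_i}(l)/l^q$. For $X$ uniform on $S$, inequality (1) and Lemmas 10 and 11 give
$$\log\operatorname{rk}_A(S)\ge\sum_i\big(qH(X_i\mid X_{<i})+\log c_i\big)=q\log|S|+\sum_i\log c_i.$$

*Step 2. $\sigma''\le\tilde\sigma_A$.* Say that a nonincreasing positive sequence *dominates* a matrix if, for each $t$, every set of rank $t$ has size at most the sum of the first $t$ terms. The sequence $(\delta_{i,t})_t$ dominates $A_i$.

Suppose that $\alpha$ dominates $B$ and $\alpha'$ dominates $B'$. For a column set $S$ of $B\otimes B'$, put $J_b=\{x:\operatorname{rk}_{B'}(S_x)\ge b\}$. Then
$$|S|\le\sum_b\alpha'_b|J_b|\le\sum_b\ \sum_{a\le\operatorname{rk}_B(J_b)}\alpha_a\alpha'_b.$$
By (3), the last sum has at most $\operatorname{rk}_{B\otimes B'}(S)$ terms. Thus the sorted products dominate $B\otimes B'$. By induction, $\Delta$ dominates $A$.

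*Step 3. The vertices of $f_i$ come from a chain.* This is the canonical filtration of [15], and we recall the argument. Let $S,S'$ represent distinct vertices, with $|S|<|S'|$. Put $\phi_\lambda(T)=|T|-\lambda\operatorname{rk}_{A_i}(T)$. Choose $\lambda>\lambda'>0$ such that $\phi_\lambda$ is maximized only at the vertex of $S$, and $\phi_{\lambda'}$ only at the vertex of $S'$. Submodularity of rank gives
$$\phi_\lambda(S\cap S')+\phi_{\lambda'}(S\cup S')\ge\phi_\lambda(S)+\phi_{\lambda'}(S').$$
Hence $S\cap S'$ also maximizes $\phi_\lambda$. It therefore has size $|S|$, so $S\subseteq S'$.

Write the chain as $\emptyset=F_{i,0}\subset F_{i,1}\subset\cdots$, and put $k_0=\prod_i|F_{i,1}|$. Note that $|F_{i,1}|$ is the largest minimizer of $\tilde\sigma_{A_i}(l)/l$.

*Step 4. Upper bound for $k\le k_0$.* The case $k=1$ is immediate, so let $k\ge2$. For each $i$, take the lower convex hull of the points $(\log l,\log\tilde\sigma_{A_i}(l))$. It starts at the origin and has nonnegative slopes. Its edges of slope at most $1$ end at abscissa $\log|F_{i,1}|$.

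Concatenate these edges, over all $i$, in nondecreasing order of slope. The resulting path ends at abscissa $\log k_0$. Choose an edge above $\log k$, and let $q$ be its slope. At the right endpoint of this edge, let $l_i$ be the vertex reached in factor $i$. All edges used so far have slope at most $q$, and all others have slope at least $q$. Hence $l_i$ minimizes $\tilde\sigma_{A_i}(l)/l^q$.

It follows that $\log\sigma'(k)$ is at least the height of the path at $\log k$. The chosen edge rises by at most $\log d$, so $\prod_i\tilde\sigma_{A_i}(l_i)\le d\,\sigma'(k)$. A product of extremal sets of sizes $l_i$ has rank $\prod_i\tilde\sigma_{A_i}(l_i)$ and has $\prod_il_i\ge k$ columns.

*Step 5. Upper bound for $k>k_0$.* Let $e_{i,a}$ be the increase in rank from $F_{i,a-1}$ to $F_{i,a}$, and let $\gamma_{i,a}$ be the slope of the corresponding edge of $f_i$. For a word $w$, put $e_w=\prod_ie_{i,w_i}$ and $\gamma_w=\prod_i\gamma_{i,w_i}$. The *cell* $\prod_i(F_{i,w_i}\setminus F_{i,w_i-1})$ has $e_w\gamma_w$ columns. The sequence $\Delta$ consists of the numbers $\gamma_w$, each repeated $e_w$ times.

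Order the words by nonincreasing $\gamma_w$. Lowering a letter strictly increases $\gamma_w$, so every initial segment $\mathcal W$ is closed under lowering letters. In each factor, choose a basis adapted to the chain, with $e_{i,a}$ vectors at level $a$. The cells of $\mathcal W$ lie in the span of the tensor products of basis vectors whose levels form a word in $\mathcal W$. Their union therefore has rank at most $\sum_{w\in\mathcal W}e_w$.

Take the shortest initial segment with at least $k$ columns. Let $w$ be its last word, and let $t$ be the sum of $e_{w'}$ over the earlier words $w'$. Then $\Delta_1+\dots+\Delta_t<k$, so $t<\sigma''(k)$.

Since $k>k_0$, some letter $w_i$ exceeds $1$, and then $e_{i,w_i}\le d-1$. Lowering this letter gives an earlier word $w'$ with $e_w\le(d-1)e_{w'}\le(d-1)t$. The union of the cells thus has rank at most $dt<d\,\sigma''(k)$. ∎

## 6 Applications

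### 6.1 The Communication Cost of a Kronecker Power

**Theorem 14.** *Fix a bilinear algorithm $\mathcal B=(A,B,C)$ whose matrices have full row rank and no zero column. Let $m_*$ be the largest of their numbers of rows. Fix $0<\rho\le\log m_*$, and put $\psi=\Psi_{\mathcal B}(\rho,\rho,\rho)$. There are constants $c,c'>0$, depending only on $\mathcal B$ and $\rho$, such that for all large $p$ and $M=\lceil e^{p\rho}\rceil$, the cost of $\mathcal B^{\otimes p}$ in the model of Section 2.3 satisfies*
$$c\,Me^{p\psi}\le Q\le p^{c'}Me^{p\psi}.$$

*Proof.* Every input must be read and every output written, so $Q\ge m_*^p\ge M$. Proposition 2 then gives $2Q\ge M\chi_{\mathcal B^{\otimes p}}(2M,2M,2M)$. Since $p^{-1}\log(2M)=\rho+O(1/p)$, the lower bound follows from Theorem 7 and the local Lipschitz property of $\Psi$.

For the upper bound, let $n$ be the number of columns of $\mathcal B$, and fix an integer $\ell\ge2\rho^{-1}\log n$. Split $p$ into nearly equal parts $b_1,\dots,b_\ell$, so that $n^{b_t}\le n\sqrt M$.

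Apply Theorem 7 to $\mathcal B^{\otimes b_t}$, with $\rho$ reduced by $O(p^{-1}\log p)$. For large $p$, this partitions its columns into $\chi_t\le p^{O(1)}e^{b_t\psi}$ parts, each with all three ranks at most $e^{b_t\rho}/8$. Call a product of $\ell$ parts, one from each partition, a *tile*. There are $N=\prod_t\chi_t\le p^{O(1)}e^{p\psi}$ tiles, and their ranks are at most $M/8$.

In each part of the $t$th partition, choose a basis among its columns of $A^{\otimes b_t}$. Let $A'_t$ consist of all the chosen columns, and define $B'_t$ and $C'_t$ in the same way. The columns of $A'=\bigotimes_tA'_t$ split into one basis for each tile, so there are at most $NM$ of them. The same holds for $B'$ and $C'$. The execution has three phases.

1. Compute $A'^Tx$ and $B'^Ty$, applying one Kronecker factor at a time. Each application consists of independent linear maps with at most $n\sqrt M$ inputs and outputs. These fit in fast memory, so each entry is read or written once. By full row rank, every factor has at least as many columns as rows. All intermediate vectors therefore have length at most $NM$, and this phase costs $O(\ell NM)$.
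2. For each tile, load its entries of $A'^Tx$ and $B'^Ty$. All its operands are linear combinations of these entries. Compute its products one at a time, and accumulate their contribution to the output as coordinates in the tile's basis of $C'$-columns. Store these coordinates. This uses $3M/8+O(1)$ words of fast memory and at most $M$ transfers per tile.
3. Apply $C'$ to the stored coordinates, one factor at a time. This produces the output and, as in the first phase, costs $O(\ell NM)$.

Each product is computed once, and the total cost is $p^{O(1)}Me^{p\psi}$. ∎

### 6.2 Loomis–Whitney Inequalities for Rank

Theorem 5 decides exactly which inequalities of Loomis–Whitney type survive nesting.

**Corollary 15.** *For $s\in\mathbb R_+^m$, put $\kappa_s(\mathcal B)=\sup_X\big(H(X)-\langle s,h_{\mathcal B}(X)\rangle\big)$. Every nonempty column set of $\mathcal A=\bigotimes_i\mathcal A_i$ satisfies*
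$$|S|\le e^{\sum_i\kappa_s(\mathcal A_i)}\prod_{j=1}^m\operatorname{rk}_{A^{(j)}}(S)^{s_j}.$$
*The inequality with constant $1$ holds in every power of $\mathcal B$ if and only if $\kappa_s(\mathcal B)=0$.*

*Proof.* We have $\Phi_{\mathcal A_i}(\rho)\le\kappa_s(\mathcal A_i)+\langle s,\rho\rangle$, so the inequality follows from Theorem 5.

Suppose it holds with constant $1$ in every power of $\mathcal B$. Theorem 5 with $r=e^{ph_{\mathcal B}(X)}$ gives
$$e^{pH(X)}\le\Lambda^{1+\sum_js_j}e^{p\langle s,h_{\mathcal B}(X)\rangle}.$$
Letting $p\to\infty$ shows that $\kappa_s(\mathcal B)\le0$. A constant $X$ shows that $\kappa_s(\mathcal B)\ge0$. ∎

### 6.3 Convolution

**Example 16.** Karatsuba's algorithm is $(V,V,W)$, where $V=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}$ and $W$ is an invertible $3\times3$ matrix. Nest it with its two cyclic transposes:
$$\mathcal K=(V,V,W)\otimes(V,W,V)\otimes(W,V,V).$$
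Each matrix of $\mathcal K$ has size $12\times27$.

Lemma 11 applies with $c=1$, taking $q=\log_32$ for $V$ and $q=1$ for $W$. In each of the three factors, the rank entropies therefore sum to at least $(\log_312)H(X)$. By Lemma 10, the same is true of $\mathcal K$. With $\gamma=\log_{12}27\approx1.326$, Corollary 15 gives
$$\mathcal E^*_{\mathcal K^{\otimes p}}(r,r,r)\le r^\gamma.$$
Equality holds for $r=12^t$ with $t\le p$: let $t$ factors vary and fix the others.

Each matrix of $\mathcal K^{\otimes p}$ also has $3^t$ columns of rank $2^t$, for every $t\le2p$. Even the exact rank expansions, used separately, therefore give no upper bound below $r^{\log_23}\approx r^{1.585}$ at $r=2^t\le4^p$.

The communication exponent is also explicit. Taking $\mu$ uniform gives $\psi\ge\log27-\gamma\rho$. We have $\psi\le\log27$ at $\rho=0$ and $\psi=0$ at $\rho=\log12$, so convexity gives equality between these points. In the range of Theorem 14, the cost is thus $27^p/M^{\gamma-1}$, up to a factor polynomial in $p$.

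### 6.4 Partially Symmetric Tensor Contractions

Consider, over $\mathbb C$, the symmetry preserving contraction of tensors of orders $s+v$ and $v+t$ over $v$ indices. Its three matrices have rank expansions at least $ck^q$, where $c>0$ depends only on $s,t,v$ and $q$ takes the respective values
$$\frac{s+v}{s+t+v},\qquad\frac{v+t}{s+t+v},\qquad\frac{s+t}{s+t+v};$$
see [11, Section 6.3], based on [18]. These exponents sum to $2$. By Lemma 11, the three rank entropies sum to at least $2H(X)+3\log c$.

A classical contraction has columns indexed by triples $X=(X_1,X_2,X_3)$. By Lemma 11, its rank entropies sum to
$$H(X_1,X_2)+H(X_2,X_3)+H(X_1,X_3)\ge2H(X).$$

Corollary 15 with weights $(\frac12,\frac12,\frac12)$ now gives $\mathcal E^*(r)=O(\sqrt{r_1r_2r_3})$ for any nesting of these two kinds of algorithms. If the nesting has $R$ products, Proposition 2 yields
$$Q\ge c'R/\sqrt M-M,$$
where $c'>0$ depends only on the list of triples $(s,t,v)$ of the symmetry preserving factors. This covers classical factors in which all three index groups are nonempty, a case excluded in [11, Section 6.3].

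## 7 Conclusion

Rank entropy obeys a chain rule under Kronecker products, and suitable typical sets have nearly the ranks it predicts. Together, these facts determine the exponent of the simultaneous rank expansion for factors of bounded size. They also determine the sequential communication exponent of Kronecker powers when products are not recomputed.

Several questions remain. We do not know whether the rank expansions of the factors determine that of their product within an absolute constant. Theorems 7 and 14 assume equal factors, and we have not treated parallel communication. Finally, the executions in Theorem 14 may use more additions than the usual recursion, and it would be useful to control both costs at once.
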